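# Decoy Arms and the Polynomial Price of Uniform Fairness in Linear and Smooth Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform merit-based fairness lets a platform favor one participant over another only at contexts where the first has the higher expected reward. Zhang and Wang (2026) found the cost of this requirement to be polylogarithmic for linear and smooth contextual bandits. We show that with three or more arms its minimax cost can be polynomial. The cause is a *decoy*: an arm that is known not to be optimal, but may rank between two arms whose order is unknown. For linear rewards, one decoy raises the fair minimax regret from polylogarithmic to $\widetilde\Theta(T^{1/4})$. For $\beta$-smooth rewards in dimension $d$, with margin exponent $\alpha\le\min(1,d/\beta)$ and ties of probability zero, the cost is polylogarithmic if and only if
$$\alpha\le\frac{k+\beta+d-1}{k(2\beta+d-1)},$$
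where $k$ is the largest *odd* integer strictly below $\beta$. We also determine the fair minimax rate up to logarithms whenever $\beta\le3$, and for every $\beta$ when $\alpha=1$.

## 1 Introduction

A platform that divides exposure among sellers or creators needs only to find the best one for each visitor in order to maximize reward. A platform that promises merit-based treatment needs more. While it cannot tell which of two leaders is better, it must show both. It may then exclude a third participant only if that participant is worse than *both* leaders.

Zhang and Wang (2026) study this promise under the name uniform fairness. They trace its cost in linear bandits to a confusion zone around the decision boundary, where the two leaders must be treated equally. This costs little, because the leaders are nearly tied there. For smooth rewards, they observe that ruling out a third arm as optimal does not settle its rank, and they add a boundary-growth assumption to handle the difficulty.

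We ask whether the difficulty is intrinsic. *What does it cost to be fair to an arm that is already known not to be the best? For which reward classes does this cost change the regret exponent?*

Consider the rewards $x$, $-x$ and $-\gamma$ on $[-1,1]$, and tell the learner that the third arm is never optimal. An unconstrained learner discards it. A fair learner meets about $\sqrt T$ contexts at which the leaders cannot be ordered. At those contexts it must keep playing the third arm until it has about $\gamma^{-2}$ observations of it. The regret is of order $\min(\gamma\sqrt T,1/\gamma)$, which equals $T^{1/4}$ at $\gamma=T^{-1/4}$. With smooth rewards, the third arm must be ranked separately along each piece of the decision boundary, so the answer depends on the geometry of that boundary.

### 1.1 Main Contributions

**A polynomial price of fairness.** We prove lower bounds from a three-instance comparison in which the decoy is placed between the leaders in both orders. They hold even if fairness may fail with probability $1/8$. The smooth instances satisfy all assumptions of Zhang and Wang, including boundary growth. Their smooth regret bound is therefore not, in general, uniform over their class (Section 3.2.4).

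**Algorithms and a sharp threshold.** Our algorithms first screen for possibly optimal arms, and rank all arms only where screening is inconclusive. They need no boundary-growth assumption. The smooth analysis stratifies the confusion zone by the order to which a reward difference vanishes. Regularity of the optimal regions confines even orders to codimension two, which explains the odd integer in the threshold.

**Table 1.** Minimax regret for $K\ge3$ arms. The smooth rows assume $\alpha\beta\le d$ and use the notation in (1).

| Setting | Unconstrained | Uniformly fair |
|---|---|---|
| Linear, dominated arms allowed | $O(\log^2T)$ | $\widetilde\Theta(T^{1/4})$ |
| Smooth, $\alpha\le\alpha_*$ | $\widetilde\Theta(\psi_T)$ | $\widetilde\Theta(\psi_T)$ |
| Smooth, $\alpha_*<\alpha\le1/k$ | $\widetilde O(\psi_T)$ | $\widetilde\Theta(\varphi_T(1/k))$ |
| Smooth, $\alpha>1/k$, $1/\alpha$ an odd integer | $\widetilde O(\psi_T)$ | $\widetilde\Theta(\varphi_T(\alpha))$ |
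| Smooth, other $\alpha>1/k$ | $\widetilde O(\psi_T)$ | $\Omega(\psi_TT^{c})$ and $\widetilde O(\varphi_T(\alpha))$ |

The separation is polynomial in every row except the second. For example, when $\beta=d=2$ and $\alpha=1$, fairness raises the rate from $T^{1/3}$ to $T^{2/5}$.

### 1.2 Related Work

**Fairness in sequential learning.** Joseph et al. (2016) introduced merit-based fairness and chained confidence intervals, and showed that fairness worsens the dependence on the number of arms. Joseph et al. (2018) obtained $\widetilde O(\sqrt T)$ regret for linear rewards by chaining ridge intervals, which we use as a subroutine. Their lower bounds also exploit the transitivity of forced equal treatment. Neither work uses a margin condition. The closest work is Zhang and Wang (2026), whose fairness criterion we adopt. Xue et al. (2026) also find a cost governed by the decision boundary, for a different constraint that makes the policy Lipschitz in the context.

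**Linear and smooth contextual bandits.** Goldenshluger and Zeevi (2013) established logarithmic regret under a margin condition. Bastani and Bayati (2020) allow arms that are dominated by a fixed gap, whereas our gap may be arbitrarily small. Hu, Kallus and Mao (2022) established the rate $\psi_T$ for smooth rewards. Our screening step uses their idea that an arm that cannot be estimated at a point cannot be optimal there.

**Geometry of near-zero sets.** Our volume estimate follows the philosophy of quantitative stratification (Cheeger, Naber and Valtorta, 2015), in which the symmetries of approximating homogeneous polynomials control codimension. Here a sign condition takes the place of an elliptic equation.

### 1.3 Notation and Organization

We write $\mathcal B(x,s)$ for a Euclidean ball and $\mathrm{Leb}$ for volume. Implicit constants depend only on the parameters of the problem class, and $T$ is large in terms of those parameters. The symbols $\widetilde O$, $\widetilde\Theta$ and $\lessapprox$ also hide powers of $\log T$. For $\beta>1$, let $b$ be the largest integer and $k$ the largest odd integer strictly below $\beta$. Set
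$$\kappa=\frac{\beta+d-1}{2\beta+d-1},\quad \alpha_*=\frac\kappa k+\frac{1-\kappa}\beta,\quad \psi_T=T^{\frac{\beta+d-\alpha\beta}{2\beta+d}},\quad \varphi_T(a)=T^{\kappa\left(1-\frac{a\beta}{2\beta+d}\right)}.\tag{1}$$
Note that $1/\beta<\alpha_*<1/k$.

Section 2 gives the model, Section 3 the results, and Section 4 the remaining questions. All proofs are in the supplement.

## 2 Preliminaries

Contexts $x_1,\dots,x_T$ are i.i.d. with compact support $\mathcal X$. Playing arm $\pi_t\in[K]$ returns $y_t=f_{\pi_t}(x_t)+\xi_t$, with independent centered $1$-sub-Gaussian noise. Define
$$\Delta_i=\max_jf_j-f_i,\qquad \mathcal R_i=\{x\in\mathcal X:\Delta_i(x)=0\},\qquad R_T=\mathbb E\sum_{t\le T}\Delta_{\pi_t}(x_t).$$
The learner knows $T$, $\mathcal X$ and the class parameters. Let $p_t(i\mid x)$ be the probability of arm $i$ at context $x$, given the history before round $t$.

**Definition 1** (Zhang and Wang, 2026). A policy is *$(1-\delta)$-fair* on an instance if the following event has probability at least $1-\delta$: for all $t\le T$, $x\in\mathcal X$ and $i,j$, the inequality $p_t(i\mid x)>p_t(j\mid x)$ implies $f_i(x)>f_j(x)$.

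For a class of instances, $\mathsf R_T$ denotes the minimax regret. We write $\mathsf R_T^{\rm fair}$ when policies must be $(1-\delta)$-fair on every instance. All results hold for any $\delta\in[1/T,1/8]$.

**Assumption 1** (Margin). For some $\alpha\in(0,1]$, all $i\ne j$ and all $s>0$,
$$\mathbb P(|f_i(x_t)-f_j(x_t)|\le s)\le C_0s^\alpha.$$

Zhang and Wang bound only the probability of $0<|f_i-f_j|\le s$, which allows ties of positive probability. Our lower bounds carry over to their condition. Our upper bounds use the version above.

**Remark 1.** In the smooth model below, suppose that $\mathcal X$ is convex, $\alpha\beta>1$, and no two reward functions coincide on $\mathcal X$. Then the two margin conditions are equivalent. The range $\alpha\beta>1$ includes every $\alpha\ge\alpha_*$.

Lower bounds use standard Gaussian noise. They assume that the class constants $L,C_0,p_{\max}$ are large enough, and $\lambda,c_0,r_0,p_{\min}$ small enough, in terms of $K,d,\alpha,\beta$.

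## 3 Fair $K$-armed Contextual Bandits with Decoy Arms

### 3.1 Linear Contextual Bandit Problem

The linear class consists of the instances satisfying Assumption 1 with $\alpha=1$ and the following condition.

**Assumption 2.** We have $\mathcal X\subseteq[-1,1]^d$ and $f_i(x)=\theta_i^{\top}z(x)$, where $z(x)=(1,x)$ and $\|\theta_i\|\le L$. Each arm is either *dominated*, meaning $\mathcal R_i=\emptyset$, or satisfies
$$\lambda_{\min}\big(\mathbb E[z(x_t)z(x_t)^\top\mathbb I\{x_t\in\mathcal R_i\}]\big)\ge\lambda.$$

The excitation assumption of Zhang and Wang implies the second alternative for every arm.

#### 3.1.1 Linear Fair Algorithm

Given a feature map $z$, an approximation level $e\ge0$, and $N$ rounds $s$ in which arm $i$ was played, define
$$V=I+\sum_sz(x_s)z(x_s)^\top,\qquad \hat f_i(x)=z(x)^\top V^{-1}\sum_sz(x_s)y_s,$$
$$W_i(x)=C_1\Big[\big(\sqrt{\log T}+e\sqrt N\big)\|z(x)\|_{V^{-1}}+e\Big].\tag{2}$$
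For linear rewards, $e=0$. The constants $C_1,C_2,C_3$ are chosen large, in that order.

**Algorithm 1 (Screen, then chain).** Use epochs of lengths $n=1,2,4,\dots$. Play uniformly while $n<n_0=C_3\log T$. In each later epoch, set $\epsilon=C_2\sqrt{\log T/n}$ and proceed as follows.

1. Compute (2) from the previous epoch. Call arm $i$ *measured* at $x$ if $W_i(x)\le\epsilon$. Let $S_i$ be the set of $x\in\mathcal X$ where $i$ is measured and $\hat f_i(x)\ge\hat f_j(x)-2\epsilon$ for every measured $j$.
2. Set $A(x)=\{i:x\in S_i\}$. Define the confusion zone $Z=\{x\in\mathcal X:|A(x)|\ne1\}$.
3. If $x_t\notin Z$, play the arm in $A(x_t)$.
4. If $x_t\in Z$, compute (2) for all $K$ arms from the earlier rounds of the current epoch with contexts in $Z$. Form the closed intervals $\hat f_i(x_t)\pm W_i(x_t)$. Play uniformly among the arms whose intervals lie in the highest connected component of their union.

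#### 3.1.2 Fairness Guarantee and Regret Analysis

**Theorem 1.** On the linear class, Algorithm 1 is $(1-1/T)$-fair and has $R_T=\widetilde O(T^{1/4})$.

#### 3.1.3 Price of Fairness and Optimality Analysis

**Theorem 2.** For the linear class with $K\ge3$, we have $\mathsf R_T=O(\log^2T)$ and $\mathsf R_T^{\rm fair}=\Omega(T^{1/4})$. The lower bound holds even if the learner is told which arms are dominated.

### 3.2 Smooth Contextual Bandit Problem

The smooth class consists of the instances satisfying Assumption 1 and the following two conditions, which follow Hu, Kallus and Mao (2022).

**Assumption 3.** The context density lies in $[p_{\min},p_{\max}]$ on $\mathcal X\subseteq[0,1]^d$. Each $f_i:\mathcal X\to[0,1]$ extends to $\mathbb R^d$ with all derivatives of order at most $b$ bounded by $L$. Its derivatives of order $b$ are $(\beta-b)$-Hölder with constant $L$.

**Assumption 4.** Each $\mathcal R_i$ is nonempty. For all $x\in\mathcal R_i$ and $s\le r_0$, it fills at least a fraction $c_0$ of $\mathcal B(x,s)$.

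Every arm is now optimal somewhere, but it can still be a decoy elsewhere.

#### 3.2.1 Smooth Fair Algorithm

To *fit on a cube* $Q$ with center $x_Q$ and side $r$ is to compute (2) from rounds with contexts in $Q$, using
$$z(x)=\big(((x-x_Q)/r)^\tau\big)_{|\tau|\le b},\qquad e=r^\beta.$$

**Algorithm 2.** In an epoch of length $n$, let $h$ be the largest power of $2$ with $nh^{2\beta+d}\le1$. Run Algorithm 1 with $n_0=(C_3\log T)^{(2\beta+d)/(2\beta)}$, $\epsilon=C_2h^\beta\sqrt{\log T}$, and three changes.

- In Step 1, take the dyadic cube of side $h$ containing $x$, and fit on the concentric cube of side $3h$.
- In Step 2, put $i$ in $A(x)$ when $x\in S_i$ and $S_i$ fills at least a fraction $c_0$ of $\mathcal B(x,s)$ for every $s\le r_0$.
- Starting from $[0,1]^d$, split each dyadic cube $Q$ of side $r$ as long as $n\,\mathrm{Leb}(Z\cap Q)\,r^{2\beta}>1$. In Step 4, fit on the leaf containing $x_t$.

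The last rule uses larger cells where the confusion zone is thin.

#### 3.2.2 Geometry of the Confusion Zone

If two arms survive screening at $x$, their difference is small at $x$ and approximately takes both signs at every scale around $x$. The next result bounds both the volume and the spread of such points.

**Proposition 1.** Let $g=f_i-f_j$ with $i\neq j$, let $0<\eta\le1$, and put $a=\max(\alpha,1/k)$. Let $Z_g$ be the set of $x\in\mathcal X$ such that $|g(x)|\le\eta$ and each of $\{g\ge-\eta\}$ and $\{g\le\eta\}$ fills at least a fraction $c_0$ of $\mathcal B(x,s)$ for all $s\le r_0$.

Then $Z_g$ is a union of $O(\log^b(2/\eta))$ sets $E$. Each has a scale $\ell\in[\eta^{1/\beta},1]$ such that, with $M(s)=\mathrm{Leb}\{x:\mathrm{dist}(x,E)\le s\}$:

1. $M(s)\lesssim s^{\alpha\beta}$ for $\ell\le s\le1$;
2. $M(s)\lesssim\ell^{\alpha\beta-1}s$ for $\eta^{1/\beta}\le s\le\ell$;
3. $\mathrm{Leb}(E)\lesssim\ell^{\alpha\beta}(\eta/\ell^\beta)^a$.

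#### 3.2.3 Fairness Guarantee and Regret Analysis

**Theorem 3.** Algorithm 2 is $(1-1/T)$-fair on the smooth class. Uniformly over that class,
$$R_T=\widetilde O\Big(\psi_T\,\mathbb I\{\alpha\beta\le d\}+\varphi_T\big(\max(\alpha,1/k)\big)\Big).$$

#### 3.2.4 Price of Fairness and Optimality Analysis

The boundary-growth condition of Zhang and Wang holds if, for some $\beta'\in(1,\beta]$, we have $\mathrm{dist}(x,\mathcal R_i)\lesssim\Delta_i(x)^{\beta'/\beta}$ within a fixed distance of each $\mathcal R_i$.

**Theorem 4.** Consider the smooth class with $K\ge3$.

- (a) If $m<\beta$ is a positive odd integer and $\alpha\le1/m$, then $\mathsf R_T^{\rm fair}=\Omega(\varphi_T(1/m))$.
- (b) If $1/k<\alpha<1$ and $\alpha\beta\le d$, then $\mathsf R_T^{\rm fair}=\Omega(\psi_TT^c)$ for some $c>0$.
- (c) If $\alpha<1$ and $\alpha\beta\le d$, then $\mathsf R_T=\Omega(\psi_T)$.

Parts (a) and (b) remain true under boundary growth, with $\beta'=\beta/m$ and $\beta'=\beta/k$ respectively, and with constants independent of $T$.

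Part (c) is the classical rate. We include it because the usual construction has ties.

**Corollary 1.** Let $K\ge3$.

1. Suppose $\alpha\beta\le d$. The ratio $\mathsf R_T^{\rm fair}/\mathsf R_T$ is at most polylogarithmic if $\alpha\le\alpha_*$. It is at least a positive power of $T$ if $\alpha>\alpha_*$.
2. For every $d$, Theorem 3 is minimax optimal up to logarithms if $\alpha\le1/k$ or $1/\alpha$ is an odd integer. This covers every $\alpha$ when $\beta\le3$, and every $\beta$ when $\alpha=1$.

The rate $\varphi_T(1/k)$ is $\psi_T$ with $\alpha$ replaced by $\alpha_*$. Thus, for $\alpha_*\le\alpha\le1/k$, a stronger margin does not help a fair learner at all. The threshold jumps down as $\beta$ passes $3,5,7,\dots$, and is continuous at even integers.

These results should be compared with the $\widetilde O(\psi_T)$ bound of Zhang and Wang. Their proof uses compactness to bound each gap from below away from the arm's optimal region, and takes $T$ large relative to that bound. This step is valid for a fixed instance, but the bound is not controlled by the class parameters. In our instances it is the depth of the decoy, which decreases with $T$. For $K\ge3$ and $\alpha_*<\alpha\le d/\beta$, Theorem 4 shows that no fair algorithm attains their rate uniformly over the class with $\beta'=\beta/k$.

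## 4 Conclusions and Discussion

Uniform fairness forces a learner to rank arms that it would otherwise discard, and this can change the regret exponent. The effect needs no corrupted feedback. One honest, slightly inferior participant is enough.

Two questions remain. For $\beta>3$ and $\alpha>1/k$, we have determined the exact exponent only when $1/\alpha$ is an odd integer. Our upper bounds also exclude ties of positive probability, which could increase the price further.

# Supplemental Material

## A Technical Proofs

### A.1 Supporting Lemmas

We use three published facts. Let $z_s$ be predictable vectors and $V_t=I+\sum_{s\le t}z_sz_s^\top$.

- With probability at least $1-\delta'$, for all $t$, we have $\|\sum_{s\le t}z_s\xi_s\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/\delta')$ (Abbasi-Yadkori et al., 2011, Theorem 1).
- We have $\sum_{s\le t}\min(1,\|z_s\|^2_{V_{s-1}^{-1}})\le2\log\det V_t$ (ibid., Lemma 11).
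- Consider independent positive semidefinite $q\times q$ matrices of norm at most $R$, whose expected sum has least eigenvalue $\mu$. Their sum has least eigenvalue at least $\mu/2$, except with probability $qe^{-\mu/(8R)}$ (Tropp, 2012, Theorem 1.1).

Our features are bounded, so $\log\det V_t\lesssim\log T$.

**Lemma 1.** For either algorithm there is an event $\mathcal G$ of probability at least $1-1/T$ on which the policy is fair and, in every epoch with $n\ge n_0$:

- (a) every fit satisfies $|\hat f_i-f_i|\le W_i$ throughout its domain;
- (b) $\mathcal R_i\subseteq S_i\subseteq\{\Delta_i\le4\epsilon\}$ for all $i$, and $A(x)$ contains every arm optimal at $x$.

*Proof.* On the domain of a fit, Taylor's theorem gives $f_i=\theta^\top z+\varrho$ with $\|\theta\|\lesssim1$ and $|\varrho|\lesssim e$. The coefficient error is
$$V^{-1}\Big(\sum_sz(x_s)\xi_s+\sum_sz(x_s)\varrho(x_s)-\theta\Big).$$
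The design matrix $\Phi$ satisfies $\Phi V^{-1}\Phi^\top\preceq I$, so the middle sum has $V^{-1}$-norm $O(e\sqrt N)$. Apply the first fact with $\delta'=T^{-3}$, conditionally on the start of the epoch that supplies the data. Cauchy–Schwarz and a union bound over $O(T\log T)$ sequences of fits give (a).

For (b), realize the randomization as follows. Draw an independent uniform $J_t\in[K]$. Play $J_t$ if it belongs to the set from which the algorithm samples, and otherwise draw uniformly from that set. The pairs $(x_t,J_t)$ are i.i.d.

In the smooth case, fix an $h$-cube meeting $\mathcal R_i$, and let $Q^+$ be its threefold enlargement. Assumption 4 gives $\mathrm{Leb}(\mathcal R_i\cap Q^+)\gtrsim h^d$. By compactness, the sublevel sets $\{|P|\le s\}$ in the unit cube have volume tending to zero with $s$, uniformly over polynomials $P$ of degree at most $b$ with unit coefficient vector. Hence
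$$\mathbb E\big[zz^\top\mathbb I\{J_t=i,\ x_t\in\mathcal R_i\cap Q^+\}\big]\succeq ch^dI.$$
Since $nh^d\gtrsim C_3\log T$, Chernoff bounds give two conclusions about the previous epoch, except with probability $O(T^{-3})$. The sum of these matrices is $\succeq c'nh^dI$, and $O(nh^d)$ contexts fall in $Q^+$. In the linear case, Assumption 2 similarly gives a sum $\succeq c'nI$ for every arm with $\mathcal R_i\neq\emptyset$. Let $\mathcal G$ be the intersection of all these events with (a).

We now argue by induction on epochs. Suppose that throughout the previous epoch the sampling set contained every optimal arm, as it does during uniform play. Then $J_t=i$ and $x_t\in\mathcal R_i$ implied $\pi_t=i$. Substituting the design bounds in (2) gives $W_i\le\epsilon$ on $\mathcal R_i$.

Thus every optimal arm is measured, and (a) yields $\mathcal R_i\subseteq S_i\subseteq\{\Delta_i\le4\epsilon\}$. In Algorithm 2, optimal arms pass the density test by Assumption 4. This proves (b).

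Outside $Z$, the selected arm is therefore uniquely optimal. Inside $Z$, (a) shows that every arm in the highest component is strictly better than every other arm. Both rules are fair and retain all optimal arms, which completes the induction. $\square$

**Lemma 2.** We have $\mathsf R_T=O(\log^2T)$ for the linear class and $\mathsf R_T=\widetilde O(\psi_T)$ for the smooth class.

*Proof.* Replace Steps 3 and 4 by uniform play on $A(x_t)$, or on $[K]$ if that set is empty. The proof of Lemma 1(b) is unchanged. Under (b), two arms are within $4\epsilon$ of each other at every point of $Z$, so
$$\mathbb P_X(Z)\lesssim\epsilon^\alpha.\tag{3}$$
An epoch thus costs $O(n\epsilon^{1+\alpha})$ on $\mathcal G$. Sum over epochs and add $O(n_0+1)$. $\square$

**Lemma 3.** For Algorithms 1 and 2, condition on a history before an epoch for which Lemma 1(b) holds in that epoch. The expected regret incurred on $\mathcal G$ during the epoch is
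$$\lesssim\log T\sum_Q\sqrt{n\,\mathbb P_X(Z\cap Q)}.$$
The sum runs over the leaves for Algorithm 2, and has the single term $Q=\mathcal X$ for Algorithm 1.

*Proof.* On $\mathcal G$, regret arises only in $Z$. There it is at most the length of the highest component, and hence at most $2\sum_iW_i(x_t)$, summed over the arms of that component. Uniform sampling bounds this quantity by $2K$ times the conditional mean of $W_{\pi_t}(x_t)$.

If $N_Q$ contexts fall in $Z\cap Q$, the second fact and Cauchy–Schwarz give, on every path,
$$\sum_{t:\,x_t\in Z\cap Q}W_{\pi_t}(x_t)\lesssim\big(\sqrt{N_Q}+eN_Q\big)\log T.$$
Take expectations and use $\mathbb EN_Q\le n\,\mathbb P_X(Z\cap Q)$. The splitting rule gives $e\sqrt{n\,\mathbb P_X(Z\cap Q)}\lesssim1$ at every leaf. $\square$

**Lemma 4** (Three-instance comparison). Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the history under three instances. Suppose the policy is $7/8$-fair on the last two, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le1/32$. At a context $x$, suppose that
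$$f_1^+>f_3^+>f_2^+,\qquad f_2^->f_3^->f_1^-,\qquad f_3^+>f_i^+\quad(i\ge4).$$
Then $\mathbb E_0\,p_t(3\mid x)\ge1/(2K)$ for every $t$.

*Proof.* The event $\{p_t(3\mid x)\ge p_t(i\mid x)\text{ for all }i\ne1\}$ has $\mathbb P_+$-probability at least $7/8$. The event $\{p_t(3\mid x)\ge p_t(1\mid x)\}$ has $\mathbb P_-$-probability at least $7/8$. By Pinsker's inequality, each has $\mathbb P_0$-probability at least $3/4$. On their intersection, $p_t(3\mid x)\ge1/K$. $\square$

For Gaussian noise and a common context law, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)=\tfrac12\,\mathbb E_0\sum_t\big(f^0_{\pi_t}(x_t)-f^\pm_{\pi_t}(x_t)\big)^2.\tag{4}$$

### A.2 Proofs in Section 3.1

#### A.2.1 Proof of Theorem 1

Fairness follows from Lemma 1. By Lemma 3 and (3), an epoch costs $O(\sqrt{n\epsilon}\log T)=\widetilde O(n^{1/4})$. The initial epochs and the complement of $\mathcal G$ add $O(\log T)$. $\square$

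#### A.2.2 Proof of Theorem 2

The unconstrained bound is Lemma 2. For the lower bound, let contexts be uniform on $[-1,1]^d$, with first coordinate $u$. Put $\gamma=T^{-1/4}$ and $\epsilon=1/(8\sqrt T)$, and define
$$(f_1^0,f_2^0,f_3^0)=(u,-u,-\gamma),\qquad (f_1^\pm,f_2^\pm,f_3^\pm)=\big(u\pm\epsilon,\,-(u\pm\epsilon),\,-\epsilon/4\big).$$
Set $f_i=-i$ for $i\ge4$. All three instances belong to the linear class, and in each of them exactly the arms $3,\dots,K$ are dominated.

Let $N$ be the expected number of pulls of arm 3 under $\mathbb P_0$. If $\gamma^2N\le1/32$, then (4) is at most $(T\epsilon^2+\gamma^2N)/2\le1/32$. Lemma 4 then applies at every context with $|u|\le\epsilon/2$, so $N\ge T\epsilon/(4K)$. Otherwise $N>\sqrt T/32$. In both cases $R_T\ge\gamma N\gtrsim T^{1/4}$. $\square$

### A.3 Proofs in Section 3.2

#### A.3.1 Proof of Proposition 1

**Step 1. Stratification.** Write $|D^jg|=\max_{|\tau|=j}|\partial^\tau g|$. Partition $Z_g$ according to the numbers $\mu_j\in\{\eta,2\eta,4\eta,\dots\}$ defined by
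$$\mu_j\le\max(\eta,|D^jg(x)|)<2\mu_j,\qquad 1\le j\le b.$$
There are $O(\log^b(2/\eta))$ classes. Fix a nonempty class $E$. Put $\mu_0=\eta$, $\mu_\beta=1$, and
$$\omega(s)=\max_{j\in\{0,1,\dots,b,\beta\}}\mu_js^j.$$
By Taylor's theorem, $|g|\lesssim\omega(s)$ within distance $s$ of $E$.

For $s\le1$, take a maximal $s$-separated subset of $E$. It has $\gtrsim M(s)/s^d$ points. The balls of radius $\min(s/3,r_0)$ around them are disjoint, and each has probability $\gtrsim s^d$ by Assumptions 3 and 4. Assumption 1 therefore gives
$$M(s)\lesssim\omega(s)^\alpha.\tag{5}$$

Let $w$ be the largest $s$ with $\omega(s)=\eta$. Let $\ell$ be the smallest $s$ with $\omega(s)=s^\beta$, capped at $1$. Then $w\le\eta^{1/\beta}\le\ell$. Since the $\mu_j$ are bounded, $\omega(s)\asymp s^\beta$ on $[\ell,1]$. So (5) proves part 1.

The interval $[w,\ell]$ splits into at most $b$ intervals, on each of which $\omega(s)=\mu_js^j$ for one integer $1\le j\le b$. We claim that for $s_1<s_2$ in such an interval,
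$$M(s_1)\lesssim(s_1/s_2)^{c_j}M(s_2),\qquad c_j=\begin{cases}1,&j\text{ odd},\\2,&j\text{ even}.\end{cases}\tag{6}$$
As $M$ is nondecreasing, we may assume that $\rho=s_1/s_2$ is below a small constant.

**Step 2. Independent derivatives.** Since $\mu_js_2^j>\eta$, we have $\mu_j>\eta$, and hence $|D^jg|\asymp\mu_j$ on $E$. Dominance of the $j$th term at both endpoints gives
$$\mu_l/\mu_j\le s_1^{j-l}\quad(l<j),\qquad \mu_l/\mu_j\le s_2^{j-l}\quad(l>j).\tag{7}$$
For $|\tau|=j-1$, set $q_\tau=\partial^\tau g/\mu_j$. By (7) and Taylor's theorem, for $x\in E$ and $|y-x|\le s_2$,
$$|q_\tau(x)|\le2s_1,\qquad \|\nabla q_\tau(y)-\nabla q_\tau(x)\|\lesssim(|y-x|/s_2)^{\beta-b}.\tag{8}$$

We show that at each $x\in E$, some $c_j$ of the bounded vectors $\nabla q_\tau(x)$ form a matrix whose $c_j$th singular value is $\gtrsim1$. For odd $j$, this follows from $|D^jg(x)|\ge\mu_j$.

Let $j$ be even, and let $P_x$ be the homogeneous Taylor term of degree $j$ of $g/\mu_j$ at $x$. Its coefficient norm is $\asymp1$, and $\nabla q_\tau(x)=\nabla\partial^\tau P_x$. At the scale $s=\sqrt{s_1s_2}\le\sqrt\rho\le r_0$, (7) gives
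$$\sup_{|v|\le1}\Big|\frac{g(x+sv)}{\mu_js^j}-P_x(v)\Big|+\frac\eta{\mu_js^j}\lesssim\rho^{(\beta-b)/2}.$$

Suppose the assertion fails along a sequence of functions and points with $\rho\to0$ and singular values tending to zero. A subsequence of the $P_x$ converges to a nonzero homogeneous polynomial $P$ whose vectors $\nabla\partial^\tau P$ are all parallel to one unit vector $\nu$. For $v\perp\nu$, the polynomial $\partial_vP$ is homogeneous of degree $j-1$ and all its derivatives of that order vanish. Thus $\partial_vP=0$, and $P$ is a nonzero multiple of $\langle\nu,\cdot\rangle^j$.

Since $j$ is even, $P$ has one strict sign almost everywhere. But the definition of $Z_g$ and the last display imply that both $\{P\ge0\}$ and $\{P\le0\}$ fill at least a fraction $c_0$ of the unit ball. This is a contradiction. (When $d=1$, the argument shows that $\rho$ cannot be small for even $j$.)

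**Step 3. Volume.** Fix $x\in E$. Complete the $c_j$ chosen functions $q_\tau$ to a map $\Psi:\mathbb R^d\to\mathbb R^d$, using orthonormal linear coordinates perpendicular to their gradients at $x$. By (8), there is a constant $\theta>0$ such that on $\mathcal B(x,\theta s_2)$, the norm $\|D\Psi-D\Psi(x)\|$ is at most half the least singular value of $D\Psi(x)$. So $\Psi$ is bi-Lipschitz there, with uniform constants.

Assume $\rho\le\theta/8$. At points of $\mathcal B(x,\theta s_2/2)$ within distance $s_1$ of $E$, (8) gives $|q_\tau|\lesssim s_1$. These points therefore have volume $O(s_1^{c_j}s_2^{d-c_j})$.

A maximal $(\theta s_2/4)$-separated subset of $E$ has $O(M(s_2)/s_2^d)$ points. The balls of radius $\theta s_2/2$ around them cover the $s_1$-neighborhood of $E$. This proves (6).

**Step 4. Conclusion.** Apply (6) across the intervals between $s$ and $\ell$. Since $c_j\ge1$, we get $M(s)\lesssim(s/\ell)M(\ell)$, which proves part 2.

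We also have $c_j/j\ge1/k$, because odd $j$ satisfy $j\le k$ and even $j$ satisfy $j\le k+1\le2k$. Thus (6) gives $M(s_1)\lesssim(\omega(s_1)/\omega(s_2))^{1/k}M(s_2)$. Consequently,
$$\mathrm{Leb}(E)\le M(w)\lesssim(\eta/\ell^\beta)^{1/k}\ell^{\alpha\beta}.$$
Finally, (5) gives $M(w)\lesssim\eta^\alpha$. The two bounds together prove part 3. $\square$

#### A.3.2 Proof of Theorem 3

Fairness follows from Lemma 1. Fix an epoch in which Lemma 1(b) holds, and put $\eta=4\epsilon$. Then $h^\beta\le\eta\le1$ and $\eta\lessapprox h^\beta$.

If distinct arms $i,j$ belong to $A(x)$, then (b) and the density test give $x\in Z_{f_i-f_j}$. So $Z$ is covered by polylogarithmically many sets $E$ from Proposition 1.

Let $N(r)$ be the number of cubes of side $r$ that are split. It vanishes for $r\le h$. A leaf of side $r$ contributes $O(r^{-\beta})$ to the sum in Lemma 3, and every leaf other than the root has a split parent. The regret of the epoch is therefore
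$$\lessapprox1+\max_{h\le r\le1}r^{-\beta}N(r).$$

A split cube contains volume $\gtrapprox1/(nr^{2\beta})$ of some set $E$. Also, only $O(M(r)r^{-d})$ cubes of side $r$ meet $E$. Hence
$$r^{-\beta}N(r)\lessapprox\sum_E\min\big\{n\,\mathrm{Leb}(E)\,r^\beta,\ M(r)\,r^{-\beta-d}\big\}.$$

Fix $E$, with scale $\ell\in[h,1]$. If $r\ge\ell$, part 1 bounds the minimum by $O(\ell^{\alpha\beta-\beta-d})$.

If $r\le\ell$, part 2 and monotonicity give $M(r)\lessapprox\ell^{\alpha\beta-1}r$. Bound the minimum by the geometric mean with weights $\kappa$ and $1-\kappa$. The powers of $r$ cancel, since $\beta\kappa=(\beta+d-1)(1-\kappa)$. By part 3, the minimum is
$$\lessapprox F(\ell):=\big(nh^{a\beta}\ell^{(\alpha-a)\beta}\big)^\kappa\,\ell^{(\alpha\beta-1)(1-\kappa)}.$$
The function $F$ is a monomial, so its maximum on $[h,1]$ is at an endpoint. Using $n\asymp h^{-2\beta-d}$, we find
$$F(h)=h^{\alpha\beta-1}(nh)^\kappa\asymp h^{\alpha\beta-\beta-d}\asymp\psi_n,\qquad F(1)\asymp\varphi_n(a).$$
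The epoch thus costs $\widetilde O(\psi_n+\varphi_n(a))$.

If $\alpha\beta>d$, then $\ell^d\lesssim M(\ell)\lesssim\ell^{\alpha\beta}$ forces $\ell\gtrsim1$. In that case the cost is $\widetilde O(\varphi_n(a))$.

Both rates increase with $n$. Summing over epochs and adding $O(n_0+1)$ proves the theorem. $\square$

#### A.3.3 Proof of Theorem 4

Throughout this proof, $h=T^{-1/(2\beta+d)}$ and $\epsilon=h^\beta$. Thus $T\epsilon^2h^d=1$ and $\psi_T=T\epsilon^{1+\alpha}$.

**Step 1. The instances.** Let contexts be uniform on a fixed union of disjoint closed cubes $Q_0,\dots,Q_K\subset[0,1]^d$. On $Q_i$ with $i\ge1$, the rewards are distinct constants and arm $i$ is best.

Let $Q_0$ have a small half-side $D_0$. Use coordinates $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ centered in it. (For $d=1$, omit $v$.) On $Q_0$, set
$$f_1=\tfrac12+G,\qquad f_2=\tfrac12-G,\qquad f_3=\tfrac12-H,\qquad f_i=\tfrac1{2i}\quad(i\ge4).$$
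We will always have $|G|\le1/8$ and $0<H\le1/4$. In particular, arm 3 is never optimal on $Q_0$. Fixed smooth cutoffs extend the rewards to $\mathbb R^d$.

Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ outside $(-1,1)$. Define the bump
$$B_{s,v_0}(u,v)=s^\beta\chi(u/s)\,\chi(|v-v_0|/s).$$
Let $m$ be a positive odd integer below $\beta$, or let $m=\beta$. Put $w=\epsilon^{1/m}\le h$ and $G_0=u\,\Gamma$, where $\Gamma$ and a radius $D$ are chosen as follows.

*Case I: $\alpha m\le1$.* Take $D=D_0$ and $\Gamma=(u^2+w^2)^{(m-1)/2}$.

*Case II: $\alpha m>1$, $\alpha<1$ and $\alpha\beta\le d$.* Here $d\ge2$. Take
$$D=4(\epsilon^\alpha/w)^{1/(d-1)},\qquad \Gamma=(u^2+w^2)^{(m-1)/2}+|x|^{\beta-1}\big(1-\chi(|x|/(2D))\big).$$
We have $\epsilon^\alpha/w=h^{\alpha\beta-\beta/m}$ and $0<\alpha\beta-\beta/m\le d-1$. So $D\to0$ and $D\ge4h$. If $m<\beta$, then $D/h$ grows as a positive power of $T$.

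Fix a small constant $c>0$. We allow $G$ to be $G_0$ plus disjoint bumps of scale $h$. We allow $H$ to be a constant plus one bump of scale at most $D/4$. All bumps are supported in $\{|x|\le D\}$ and have coefficients in $[-c,c]$.

**Step 2. Verifying the assumptions.**

*Smoothness.* Sums of disjoint bumps have bounded Hölder norm. For odd $m$, the first term of $G_0$ is a polynomial with bounded coefficients. For $m=\beta$, its derivatives of order $j\le b+1$ are $O((|u|+w)^{\beta-j})$. The additional term in Case II has derivatives $O(|x|^{\beta-j})$, uniformly in $D$. These estimates give Assumption 3.

*Monotonicity.* We have $\partial_uG_0\ge\Gamma$. The derivative $\partial_uB_{s,v_0}$ vanishes for $|u|\le s/2$, so $|\partial_uB_{s,v_0}|\lesssim|u|^{\beta-1}\le\Gamma$. For small $c$,
$$\partial_uG\ge\Gamma/2,\qquad \partial_u(G\pm H)\ge\Gamma/2.\tag{9}$$

*Margin.* The differences among arms 1, 2 and 3 on $Q_0$ are $2G$ and $G\pm H$, up to sign. All other differences are bounded away from zero. Fix $s\le1$ and $v$. By (9), each of the three differences lies in $[-s,s]$ on a $u$-interval of length
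$$\lesssim\min\{s^{1/m},\,s/w^{m-1}\}=w\min\{(s/\epsilon)^{1/m},\,s/\epsilon\}.$$
In Case I, this is $O(s^\alpha)$.

In Case II, the region $|v|\le2D$ contributes $O(D^{d-1}w(s/\epsilon)^\alpha)=O(s^\alpha)$. For $|v|>2D$, we also have $\Gamma\ge|v|^{\beta-1}$, so the length is
$$\lesssim\min\{s^{1/\beta},\,s|v|^{1-\beta}\}\le s^\alpha|v|^{1-\alpha\beta}.$$
If $\alpha\beta<d$, the right side integrates to $O(s^\alpha)$. If $\alpha\beta=d$, then $d<\beta$, and by scaling the minimum integrates over $\mathbb R^{d-1}$ to $O(s^{d/\beta})=O(s^\alpha)$. This proves Assumption 1.

*Regularity.* For each $v$, the function $G(\cdot,v)$ has one zero $\zeta(v)$, and $|\zeta(v)|\le cw$. At this zero $\nabla_vG_0=0$, since either $u=0$ or $|x|\le D$. Thus (9) gives
$$|\nabla\zeta|\lesssim ch^{\beta-1}/w^{m-1}=cw/h\le c.$$
A uniformly Lipschitz graph near the middle of $Q_0$ therefore separates $\mathcal R_1$ from $\mathcal R_2$. This gives Assumption 4.

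*Boundary growth.* By (9), $|G|\gtrsim|u-\zeta(v)|^m$. Hence arms 1 and 2 satisfy boundary growth on $Q_0$ with $\beta'=\beta/m$. Elsewhere, and for the other arms, the condition is vacuous within any distance smaller than the separation of the cubes.

**Step 3. Parts (a) and (b).** Let $m<\beta$, and set
$$r=\min\{(Tw)^{-1/(2\beta+d-1)},\,D/4\},\qquad \gamma=cr^\beta.$$
The first entry of the minimum equals $h(h/w)^{1/(2\beta+d-1)}$. So $r/h$ grows as a positive power of $T$.

The base instance $\mathbb P_0$ has $G=G_0$ and $H=\gamma$. Choose $\gtrsim(D/r)^{d-1}$ points $v_l$ that are $2r$-separated and satisfy $|v_l|\le D/2$. The cells $\{|u|<r,\ |v-v_l|<r\}$ are disjoint. Let $N_l$ be the expected number of pulls of arm 3 in cell $l$ under $\mathbb P_0$.

Fix $x'=(u',v')$ with $|u'|\le c'w$ and $|v'-v_l|\le r/2$. Here the constant $c'\le1/2$ is small enough that $|G_0(x')|\le c\epsilon/2$. Define two alternatives by
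$$G^\pm=G_0\pm cB_{h,v'},\qquad H^\pm=\gamma-c\Big(1-\frac\epsilon{4r^\beta}\Big)B_{r,v_l}.$$
Both are of the form allowed in Step 1, with $H^\pm\ge c\epsilon/4$. At $x'$, we have $\pm G^\pm\ge c\epsilon/2$ and $H^\pm=c\epsilon/4$. These are the orderings required by Lemma 4. By (4),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le O(c^2T\epsilon^2h^d)+\gamma^2N_l/2=O(c^2)+\gamma^2N_l/2.$$

Take $c$ small. If $\gamma^2N_l\le1/32$, then Lemma 4 applies at every such $x'$. Integrating over $x'$ and summing over rounds gives $N_l\gtrsim Twr^{d-1}$. Otherwise $N_l\gtrsim r^{-2\beta}\ge Twr^{d-1}$, by the choice of $r$.

Each pull of arm 3 in $Q_0$ costs at least $\gamma$ under $\mathbb P_0$. Therefore
$$R_T\ge\gamma\sum_lN_l\gtrsim D^{d-1}Twr^\beta.$$
In Case I, $r=(Tw)^{-1/(2\beta+d-1)}$ for large $T$. The bound is then of order $(Tw)^\kappa=\varphi_T(1/m)$, which proves (a). In Case II with $m=k$, it is of order $T\epsilon^\alpha r^\beta=\psi_T(r/h)^\beta$, which proves (b).

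**Step 4. Part (c).** We use the hypercube argument of Audibert and Tsybakov (2007), with $H=1/4$.

If $\alpha\beta\ge1$, take $m=\beta$ in Step 1. There is room for $\gtrsim(D/h)^{d-1}\asymp h^{\alpha\beta-d}$ disjoint bumps $B_l$ of scale $h$.

If $\alpha\beta<1$, choose $U\in2\pi h\mathbb N$ with $U\asymp\epsilon^\alpha$, and take instead
$$G_0=\epsilon\sin(u/h)+\mathrm{sign}(u)(|u|-U)_+^\beta.$$
Place translated bumps of scale $h$ along the hyperplanes $u\in\pi h\mathbb Z\cap(-U,U)$. Again there is room for $\gtrsim h^{\alpha\beta-d}$ of them.

In this second construction, for coefficients in $[-c,c]$, the zero set of $G$ consists of uniformly Lipschitz graphs. There is one within $O(ch)$ of each hyperplane $u\in\pi h\mathbb Z\cap[-U,U]$. The signs alternate on slabs of width $\asymp h$ and are constant on either side beyond them, which gives Assumption 4. For $|u|\le U$, we have $|G|\gtrsim\epsilon/h$ times the distance in $u$ to the nearest zero. Beyond that range, $|G|\gtrsim(|u|-U)^\beta$. Hence, for $s\le1$,
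$$\mathrm{Leb}\{x\in Q_0:|G|\le s\}\lesssim U\min(1,s/\epsilon)+s^{1/\beta}\lesssim s^\alpha.$$
The Hölder norms are bounded, so these instances also belong to the class.

In either construction, let $G_\sigma=G_0+c\sum_l\sigma_lB_l$, with independent uniform signs $\sigma_l$. Each bump has a core of probability $\gtrsim h^d$ on which $\sigma_lG_\sigma\ge c\epsilon/2$. On that core, $\sigma_l$ determines the optimal arm, and every other arm loses at least $c\epsilon$.

Flipping one sign gives KL divergence $O(c^2)$, and hence total variation at most $1/2$. Averaged over $\sigma$, any policy therefore errs with probability at least $1/4$ at each context in the core. Its average regret is $\gtrsim h^{\alpha\beta-d}\,Th^d\epsilon=\psi_T$. $\square$

#### A.3.4 Proof of Corollary 1

From (1),
$$\varphi_T(a)/\psi_T=T^{\frac\beta{2\beta+d}\left(\alpha-\kappa a-\frac{1-\kappa}\beta\right)}.\tag{10}$$
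For $a=1/k$, the exponent has the sign of $\alpha-\alpha_*$. For $a=\alpha>1/\beta$, it is positive.

For part 1, if $\alpha\le\alpha_*$, combine Theorem 3 with Theorem 4(c). If $\alpha>\alpha_*$, compare Lemma 2 with one of three lower bounds. Use Theorem 4(a) with $m=k$ when $\alpha\le1/k$, Theorem 4(a) with $m=1$ when $\alpha=1$, and Theorem 4(b) otherwise.

For part 2, apply Theorem 4(a) with $m=k$ if $\alpha\le1/k$, and with $m=1/\alpha$ otherwise. This matches the second term of Theorem 3. By (10), the first term dominates only when $\alpha\le\alpha_*$, and there Theorem 4(c) matches it. $\square$

### A.4 Proof of Remark 1

Suppose $g=f_i-f_j$ is not identically zero on $\mathcal X$, but vanishes on a set of positive volume. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. So almost every zero of $g$ in $\mathcal X$ lies in the closed set $F\subseteq\mathcal X$ where all derivatives of order at most $b$ vanish. Taylor's theorem gives $|g|\lesssim\mathrm{dist}(\cdot,F)^\beta$.

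Choose a closed ball in $\mathcal X\setminus F$ and a density point of $F$. Consider lines parallel to the segment from the center of the ball to that point. Those meeting both the ball and $F$ form a family of positive measure. By convexity, for small $s$, each contains a segment of length $s$ in $\mathcal X\setminus F$ within distance $s$ of $F$.

Fubini's theorem gives $\mathbb P(0<|g|\le Cs^\beta)\ge c_gs$ for some $c_g>0$. As $s\to0$, this contradicts the weaker margin condition when $\alpha\beta>1$. Ties therefore have probability zero, and the two conditions agree. $\square$
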